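# No Regret Against a Budget-Averaged Oracle in Cloud Reservation with Many Violation Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud operator would like to pay no more than the best static reservation for the whole workload trace, while keeping the violation frequency of each of its $m$ tenants below $\epsilon$. Against an adversarial workload this is impossible. We ask what remains possible when the cost function is fixed and known, violations are bounded, and a violation-free action is known. Let $\mathrm{OPT}(u)$ be the cost of the best static decision whose violation frequency over the entire horizon is at most $u$ for every tenant. Our policy never exceeds $\epsilon t$ violations, for any tenant at any time $t$. It has no regret against the average of $\mathrm{OPT}(u)$ over $0\le u\le\kappa$, where $\kappa=\epsilon/(H+O(H^{3/4}))$ and $H=\max\{1,\ln m\}$. In particular, $\kappa$ does not shrink with the horizon $T$. The regret grows as $\tilde O(\sqrt T)$ for Lipschitz convex problems, for finite action sets, and for bounded reservations with true 0–1 violations. For large $m$ and small $\epsilon$ the benchmark is optimal, including its leading constant. For every convex piecewise linear oracle curve there is a finite problem with that curve on which every policy with our violation guarantee pays, per slot, at least $1-o(1)$ times the average of the curve over $[0,\epsilon/\ln m]$, less $1/m$.**

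## I. Introduction

An operator that reserves resources before it sees the demand must balance their cost against service guarantees. Liakopoulos, Paschos and Spyropoulos [1] posed this as an online problem with a distinctive asymmetry: the cost is fixed and known, and only the constraints are adversarial. Their natural yardstick, used in their experiments, is the $T$-slot oracle. This is the cheapest static reservation that meets the violation budget over the whole trace.

That oracle cannot be matched in general, so the theory of [1] uses a reservation that meets the budget in every window of $K=o(T)$ slots. On non-stationary traces this is a large concession. One busy window makes the benchmark provision for the peak throughout. With many tenants, one busy window of one tenant suffices.

We return to the $T$-slot oracle and vary its *budget* instead of its window. We show that the asymmetry in [1] makes a full-horizon benchmark attainable, namely the oracle's cost averaged over an interval of budgets. For many coupled guarantees and small $\epsilon$, the right interval is asymptotically $[0,\epsilon/\ln m]$.

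### A. Prior Work

*Local benchmarks.* Square-root regret and nearly square-root violation are known against actions that are feasible in every slot [3], [4]. Windows are treated in [1], [5], and benchmarks that spend their budget at a nearly even pace in [6]. All of these restrict when the comparator may incur its violations.

*The convex hull.* Mannor, Tsitsiklis and Yu [2] proved the basic impossibility result. They also showed that, in finite games, one can attain the concave envelope of the oracle's cost as a function of the adversary's empirical distribution. For one constraint this is tight, and we claim no improvement there. With many constraints the envelope can approach the cost of full provisioning while our benchmark approaches zero (Section V-C).

*Full-horizon benchmarks.* Adversarial bandits with knapsacks have competitive ratio $O(\log m\log T)$, and the factor $\log T$ is necessary [7], [8]. With linear budgets, a fraction $\epsilon$ of the oracle's reward is attainable [9]. Closest to our work, Sarkar, Mukhopadhyay and Sinha [10] obtain $O(\sqrt T)$ regret, even with adversarial costs, while consuming $O(\log T)$ times the oracle's budget plus $\tilde O(\sqrt T)$. Under a budget $\epsilon$, this competes with $\mathrm{OPT}(\Theta(\epsilon/\log T))$, whose budget vanishes as $T$ grows. For online prediction intervals, where the cost is fixed, Srinivas [11] shows that approximating the oracle at a single budget forces a logarithmic blow-up in violations. Liu [12] studies a quota at all times under i.i.d. data.

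We borrow two ideas from online load balancing. The first is the exponential potential over constraints [13], [8], also used in [4], [10]. The second is the adversary that retires machines group by group [14], [8].

### B. Our Contribution

We assume a fixed known cost, bounded violations, a known safe action, and a no-regret learner for the unconstrained problem.

- We give a policy that meets all $m$ budgets at all times, on every sample path. It has no regret against the oracle averaged over budgets in $[0,\kappa]$, with $\kappa=\epsilon/(H+O(H^{3/4}))$ (Theorems 1 and 2). The new ingredient is a ladder of prices, analysed so that all price scales and time scales together are charged to a single area under the oracle curve. This removes the factor $\log T$ from the budget.
- For large $m$ and small $\epsilon$ we prove a matching lower bound for each convex piecewise linear oracle curve (Theorem 3). The hard instances let the operator choose a placement as well as a capacity.
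- If the budgets are checked only at the horizon, as in [1], the average is replaced by the single value $\mathrm{OPT}((1\pm o(1))\epsilon/\ln m)$. This holds up to additive errors that vanish as $m\to\infty$ and $\epsilon\to0$.

## II. System Model

**Reservations.** In each slot $t=1,\dots,T$ the policy chooses an action $x_t\in X$ and pays $c(x_t)$. The function $c:X\to[0,1]$ is fixed and known.

**Requests.** The adversary chooses violation functions $v_t=(v_t^1,\dots,v_t^m):X\to[0,1]^m$, one per tenant. It knows the past, but not the policy's random draw in slot $t$. The policy then observes at least $V_t=v_t(x_t)$. We assume a known *safe action* $x^\circ$ with $v_t(x^\circ)=0$ for all $t$.

For example, $x\in[0,1]^I$ reserves $I$ resources, $v_t^i(x)$ indicates that tenant $i$ cannot be served, and $x^\circ$ is the full reservation. In [1] each constraint involves one resource, so that model splits into problems with $m=1$. Here every constraint may involve all resources.

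**Violation guarantees.** Fix $\epsilon\in(0,1)$ and let $Z_t^i=\sum_{s\le t}V_s^i$. A policy is *always feasible* if $Z_t^i\le\epsilon t$ for all $i$ and $t$, on every sample path. It is *feasible at the horizon* if this holds for $t=T$.

Unequal budgets $\epsilon_i$ reduce to this case: take $\epsilon=\min_i\epsilon_i$ and scale $v_t^i$ by $\epsilon/\epsilon_i$. An action with $v_t^i(x^\circ)\le\epsilon_0<\epsilon$ can also serve as the safe action, if we use the functions $(v_t^i-\epsilon_0)^+$ and the budget $\epsilon-\epsilon_0$.

**Base learner.** We assume that the unconstrained problem is learnable.

**Assumption 1.** *There are an online learner and a number $R\ge1$ with the following property. Suppose each loss $g_s$ is a convex combination of $c$ and that slot's violation functions, with coefficients determined by the past. Then, with probability at least $1-T^{-2}$,*
$$\sum_{s\le n}g_s(x_s)\le\sum_{s\le n}g_s(x)+R\qquad\text{for all }n\le T\text{ and }x\in X.$$

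Standard regret bounds give the following cases. For the randomized learners, take a union bound over $n$.

1. Let $X$ be compact and convex with diameter $D$, and let all functions be convex with subgradients of norm at most $G$. Online gradient descent gives $R=\max\{1,GD\sqrt T\}$ deterministically, in any dimension [15].
2. Let $|X|=N$. Hedge gives $R=O(\sqrt{T\ln(NT)})$. If only $V_t$ is observed, Exp3.P gives $R=O(\sqrt{NT\ln(NT)})$ [16].
3. Let $X=[0,1]^I$ and $c(x)=\sum_r c_rx_r$, with $c_r\ge0$ and $\sum_r c_r\le1$. Let each $v_t^i$ be nonincreasing in every coordinate, and revealed after the slot. Rounding up to a grid of mesh $1/T$ adds at most $1$ to the regret, so Hedge gives $R=O(\sqrt{IT\ln T})$. This covers 0–1 violations without convexification.

### A. Modified Benchmark

The oracle may use a static action or a finite lottery over actions, with $c$ and $v_t$ extended linearly. For $u\ge0$ let
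$$\mathrm{OPT}(u)=\inf\Big\{c(x):\ \sum_{t=1}^T v_t^i(x)\le uT\ \text{ for all }i\Big\}.$$
This *oracle curve* is convex and nonincreasing, with values in $[0,1]$. It does not depend on the order of the slots.

**Definition 1** (Budget-Averaged Oracle). *For $\kappa>0$,*
$$A(\kappa)=\frac1\kappa\int_0^\kappa \mathrm{OPT}(u)\,du .$$
*The regret against it is $\sum_t c(x_t)-T A(\kappa)$.*

Note that $A(\kappa)$ is nonincreasing and $\kappa A(\kappa)$ is nondecreasing.

Both the averaging and the fixed cost are needed. Take one tenant, a safe action of cost $1$, and a free action that is violated in exactly the first $\tau T$ slots. An always feasible policy pays at least $(1-\epsilon)\tau T$. Since $\mathrm{OPT}(\tau)=0$, no single positive budget yields an attainable benchmark.

Now let the costs vary in time and vanish after slot $\tau T$. The policy still pays at least $(1-\epsilon)\tau T$, while the averaged oracle pays at most $\tau^2T/(2\kappa)$. For any $\kappa$, a small enough $\tau$ makes the regret linear.

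## III. Price Assisted Online Learning Algorithm

The policy divides time into *runs*. In each run, a fresh copy of the base learner minimizes the cost plus a price times a weighted violation.

### A. Tenant Weights

A run has a fixed temperature $B$. In slot $t$, tenant $i$ has weight
$$p_t^i=\frac{\exp(Z_{t-1}^i/B)}{\sum_{i'}\exp(Z_{t-1}^{i'}/B)} .\tag{1}$$
Temperature $B$ sets aside $B\ln m$ of every tenant's budget. In return, it lets the policy compete with actions that incur about $B$ violations per tenant over the whole horizon. At time $t$ we can afford $B\approx\epsilon t/\ln m$, so the relevant oracle budget sweeps the interval $[0,\epsilon/\ln m]$ as time passes. This is the source of the average in Definition 1.

### B. A Ladder of Prices

The right price is unknown, and the adversary can move it across about $\log T$ scales. Reserving a share of the budget for each scale would lose a factor $\log T$.

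Instead, rung $j$ of a ladder has price $\mu_j=2^j/T$ and two permanent counters. A run of size $k$ *fails* if it accumulates weighted violation $k$ too quickly, and *succeeds* otherwise. The counters $F_j$ and $S_j$ hold the total sizes of the failed and successful runs on rung $j$. Failures on one rung must be repaid by successes on the next rung up. Sizes on each rung grow geometrically, so no pair of price and size is ever used twice.

### C. Online Reservation Policy

Set
$$H=\max\{1,\ln m\},\qquad \gamma=\min\{\tfrac1{10},H^{-1/4}\},\qquad \beta=\frac{(1-2\gamma)\epsilon}{H},\qquad M=\frac{8}{\gamma\epsilon}.$$
Let $J$ be the least integer with $\mu_J\ge16M/\gamma$, and let
$$t_0=\Big\lceil\max\Big\{\frac{2J}{\gamma\epsilon},\ \frac{M+1}{\gamma},\ \frac1{\gamma\beta}\Big\}\Big\rceil .$$

---

**Price Ladder Reservations (PLR)**

**Initialization:** Set $F_0,\dots,F_J$ and $S_0,\dots,S_{J+1}$ to zero. Play $x^\circ$ in the first $t_0$ slots.

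**Repeat until slot $T$**, with $a$ the number of slots played so far:

1. Choose the lowest rung $j\le J$ with $F_j\le S_{j+1}$.
2. Set the price $\mu=\mu_j$, the size $k=1+\gamma(F_j+S_j)$, and the temperature $B=\beta a$.
3. If $j=J$, play $x^\circ$ throughout the run. Otherwise follow a fresh base learner on the losses $(c+\mu\langle p_t,v_t\rangle)/(1+\mu)$.
4. Let $W$ be the sum of $\langle p_t,V_t\rangle$ over the run so far. As soon as $W\ge k$, end the run and add $k$ to $F_j$. If $W<k$ after $\lceil Mk\rceil$ slots, end the run and add $k$ to $S_j$.

**Horizon variant:** use $B=\beta T$ in every run.

---

Rung $J$ never fails, so step 1 is always possible. The successive sizes on each rung are $1,\,1+\gamma,\,(1+\gamma)^2,\dots$. In the convex case, a slot requires one weight update and one projected gradient step.

## IV. Performance Analysis

We first bound the sizes of the runs, which gives feasibility. We then bound the cost of one run and add up the bounds. If $T\le t_0$, the policy is feasible and pays at most $t_0$, so we assume $T>t_0$.

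In both variants the temperatures are nondecreasing and satisfy $B\ge\beta t_0\ge1/\gamma$. Hence
$$e^{v/B}-1\le(1+\gamma)v/B\qquad\text{for }v\in[0,1].\tag{2}$$

### A. Bounds on the Runs

**Lemma 1** (Bookkeeping).

*(a) For $t\ge t_0$, the runs begun by slot $t$ on rungs below $J$ have total size at most $J+4(t-t_0)/M$.*

*(b) A run begun after $a$ slots lasts at most $\gamma a$ slots.*

*(c) With sums over all runs, and $W$ the final weighted violation of a run, $\sum\mu k\le 1+8\sum\mu W$.*

*Proof.* A successful run of size $k$ lasts at least $Mk$ slots. Hence after $t$ slots
$$\sum_jS_j\le(t-t_0)/M.\tag{3}$$
Let $K_j$ be the total size of the runs begun on rung $j$. If there is such a run, evaluate the counters at the start of the latest one. Then
$$K_j=1+(1+\gamma)(F_j+S_j)\le1+2(F_j+S_j).\tag{4}$$
Counters only increase, so in upper bounds we may replace them by later values.

(a) Step 1 gives $F_j\le S_{j+1}$, so $K_j\le1+2(S_j+S_{j+1})$. Sum over $j<J$ and use (3).

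(b) In the same way,
$$\lceil Mk\rceil\le M+1+\gamma M(S_j+S_{j+1})\le M+1+\gamma(a-t_0)\le\gamma a .$$

(c) If a run starts on rung $j\ge1$, then rung $j-1$ was skipped, so $S_j<F_{j-1}$. In particular $F_{j-1}\ge1$, and (4) gives $K_j\le2F_j+3F_{j-1}$. Since $\mu_j=2\mu_{j-1}$,
$$\sum_{j\ge1}\mu_jK_j\le8\sum_j\mu_jF_j\le8\sum\mu W .$$
The last step holds because a failed run has $W\ge k$. Finally, $K_0\le1+2T/M\le T$, so $\mu_0K_0\le1$. □

### B. Zero Constraint Residual

**Theorem 1** (Feasibility). *PLR is always feasible, and its horizon variant is feasible at the horizon. Both statements hold for any base learner.*

*Proof.* Every run has $W<k+1\le2k$, and runs on rung $J$ have $W=0$. By Lemma 1(a), for $t>t_0$,
$$\sum_{t_0<s\le t}\langle p_s,V_s\rangle\le2J+\gamma\epsilon(t-t_0)\le\gamma\epsilon t .$$

Consider $\Phi(Z,B)=B\ln\sum_ie^{Z^i/B}$, which is at least $\max_iZ^i$. We have $\Phi(0,B)=B\ln m$. The derivative $\partial\Phi/\partial B$ is the entropy of the weights (1), so it is at most $\ln m$. By (2), one slot at a fixed temperature increases $\Phi$ by
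$$B\ln\sum_ip_s^ie^{V_s^i/B}\le(1+\gamma)\langle p_s,V_s\rangle .$$
Therefore, if $B$ is the temperature in slot $t$,
$$\max_iZ_t^i\le BH+2\gamma\epsilon t .$$
The right side is at most $\epsilon t$ whenever $B\le\beta t$. This holds for every $t$ in PLR, and for $t=T$ in the horizon variant. □

### C. No Regret Against the Averaged Oracle

It is convenient to count violations instead of frequencies. Write $q(\ell)=\mathrm{OPT}(\ell/T)$.

**Lemma 2** (Cost of a Run). *Consider a run of $n$ slots on a rung below $J$, whose learner satisfies the inequality in Assumption 1. For every $\ell\in[0,(1-2\gamma)B]$, the cost of the run is at most*
$$n\,q(\ell)+\mu\ell-\gamma\mu W+(1+\mu)R .$$

*Proof.* Within the run, $p_{t+1}^i\le p_t^ie^{V_t^i/B}$. By (2), the weight of tenant $i$ rises by at most $(1+\gamma)p_t^iV_t^i/B$ in slot $t$. Thus
$$\sum_i\max_{t\in\text{run}}p_t^i\le1+(1+\gamma)W/B .$$
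Let $x$ be a lottery with $\sum_{t=1}^Tv_t^i(x)\le\ell$ for all $i$. Violations are nonnegative, so
$$\sum_{t\in\text{run}}\langle p_t,v_t(x)\rangle\le\ell\big(1+(1+\gamma)W/B\big)\le\ell+(1-\gamma)W .$$
The regret inequality extends to lotteries by linearity. It gives
$$\sum_{t\in\text{run}}c(x_t)+\mu W\le n\,c(x)+\mu\big(\ell+(1-\gamma)W\big)+(1+\mu)R .$$
Take the infimum over $x$. □

This is where the fixed cost enters. A comparator costs $n\,c(x)$ on any $n$ slots, so each run may use its own comparator. The next lemma shows that the resulting errors have a sum that does not grow with the number of scales.

**Lemma 3** (Area Bound). *Let $h:[0,\infty)\to[0,1]$ be nonincreasing, with $E=\int_0^\infty h<\infty$. Let $w$ range over a positive geometric sequence of ratio $2$, and $y$ over one of ratio $1+\gamma$. For any finite set of distinct pairs $(w,y)$,*
$$\sum_{(w,y)}\Big(\inf_{\ell\ge0}\{y\,h(\ell)+w\ell\}-2wy\Big)\le\frac{20E}{\gamma}.$$

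*Proof.* If $h(y)\le w$, the choice $\ell=y$ makes the term nonpositive.

Otherwise let $\lambda=\sup\{\ell>0:\ y\,h(\ell)>w\ell\}$, so that $y\le\lambda<\infty$. For $\ell>\lambda$ we have $y\,h(\ell)+w\ell\le2w\ell$. The term is therefore at most
$$2w\lambda=4\int_{\lambda/2}^{\lambda}w\,d\ell .$$
Every $\ell\in(\lambda/2,\lambda)$ satisfies $y<2\ell$. It also satisfies $w<y\,h(\ell)/\ell$, because $h(\ell)/\ell$ is nonincreasing. Summing the two geometric series, the total is at most
$$4\int_0^\infty\sum_{y<2\ell}\ \sum_{w<y h(\ell)/\ell}w\ d\ell\ \le\ 8\int_0^\infty\frac{h(\ell)}{\ell}\sum_{y<2\ell}y\ d\ell\ \le\ \frac{16(1+\gamma)}{\gamma}E .$$
Since $\gamma\le1/10$, the claim follows. □

Define
$$\kappa=\frac{\epsilon}{H/(1-5\gamma)+5120\gamma^{-3}},\qquad \kappa'=\frac{(1-2\gamma)^2\epsilon}{H},\qquad \eta=\frac{5120}{\gamma^3H}.$$
Then $\kappa=\epsilon/(H+O(H^{3/4}))$, $\kappa'=(1-O(H^{-1/4}))\epsilon/H$, and $\eta=O(H^{-1/4})$, with absolute constants. None of these quantities depends on $T$ or on $X$.

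**Theorem 2** (No Regret). *Let $T\ge2$ and let Assumption 1 hold. Against any adversary, each bound below holds with probability at least $1-1/T$. It holds surely if the bound in Assumption 1 does.*

*(a) PLR satisfies*
$$\sum_{t=1}^Tc(x_t)\le T\,A(\kappa)+O\big(\epsilon^{-1}H^{5/4}R\ln^2T\big).$$

*(b) The horizon variant satisfies the same bound with $A(\kappa)$ replaced by*
$$\mathrm{OPT}(\kappa')+\eta\,\big(A(\kappa')-\mathrm{OPT}(\kappa')\big).$$

*Proof.* There are at most $T$ runs. With probability at least $1-1/T$, all their learners satisfy the inequality in Assumption 1. The rest of the argument is pathwise.

Fix $\theta\ge0$ such that $h(\ell)=(q(\ell)-\theta)^+$ has a finite integral $E$. For each run put $b=(1-2\gamma)B$, and note that its length satisfies $n\le2Mk$.

For a run below rung $J$ and any $\ell\ge0$, apply Lemma 2 at $\min\{\ell,b\}$. Since $q(\min\{\ell,b\})\le\theta+h(b)+h(\ell)$, the run costs at most
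$$n\big(\theta+h(b)\big)+\inf_{\ell\ge0}\{2Mk\,h(\ell)+\mu\ell\}-\gamma\mu W+(1+\mu)R .\tag{5}$$
A run on rung $J$ has $W=0$ and costs at most $2Mk\le\gamma\mu k/8$.

By Lemma 1(c), $-\gamma\sum\mu W\le1-\frac\gamma8\sum\mu k$, with sums over all runs. The terms from rung $J$ in the last sum cancel the cost of that rung. For each other run set $y=\gamma k/16$ and $w=\gamma\mu/(32M)$. Then
$$\inf_{\ell}\{2Mk\,h(\ell)+\mu\ell\}-\frac{\gamma\mu k}{8}=\frac{32M}{\gamma}\Big(\inf_\ell\{y\,h(\ell)+w\ell\}-2wy\Big).$$
Different runs have different pairs $(w,y)$, so Lemma 3 applies. We obtain
$$\sum_{t=1}^Tc(x_t)\le\theta T+\sum_{\text{runs}}n\,h(b)+\frac{5120}{\gamma^3\epsilon}E+\mathrm{Err},\tag{6}$$
where $\mathrm{Err}=t_0+1+R\sum(1+\mu)$ and this sum is over the runs below rung $J$.

*The error term.* Every size is at most $1+\gamma T/M\le T$, so each rung has at most $1+2\gamma^{-1}\ln T$ runs. Also $\sum_{j<J}\mu_j\le\mu_J\le256/(\gamma^2\epsilon)$. Hence
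$$\mathrm{Err}\le t_0+1+R\Big(1+\frac{2\ln T}{\gamma}\Big)\Big(J+\frac{256}{\gamma^2\epsilon}\Big).$$
The theorem is trivial if $T\le H/\epsilon$, since the total cost is at most $T$. Otherwise $J=O(\ln T)$. As $1/\gamma=O(H^{1/4})$, both $t_0$ and $\mathrm{Err}$ are of the stated order.

*Part (a).* By Lemma 1(b), every slot $t$ of a run begun after $a$ slots satisfies $t\le(1+\gamma)a$. Thus
$$b=(1-2\gamma)^2\epsilon a/H\ge(1-5\gamma)\epsilon t/H .$$
Since $h$ is nonincreasing,
$$\sum_{\text{runs}}n\,h(b)\le\sum_{t\ge1}h\big((1-5\gamma)\epsilon t/H\big)\le\frac{HE}{(1-5\gamma)\epsilon}.$$
So (6) is at most $\theta T+E/\kappa+\mathrm{Err}$. Take $\theta=\mathrm{OPT}(\kappa)$. Then $E=\kappa T(A(\kappa)-\theta)$, which gives $\theta T+E/\kappa=TA(\kappa)$.

*Part (b).* Now $b=\kappa'T$ in every run. Take $\theta=\mathrm{OPT}(\kappa')$. Then $h(b)=0$ and $E=\kappa'T(A(\kappa')-\theta)$. Substitute in (6) and use $\kappa'\le\epsilon/H$. □

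## V. Optimality and Comparison

### A. A Lower Bound for Every Oracle Curve

Call $\varphi:[0,1]\to[0,1]$ a *curve* if it is convex, nonincreasing and piecewise linear. On a finite action set, $\mathrm{OPT}$ is the value of a parametric linear program, so it is always a curve. Write $A_\varphi(\kappa)=\kappa^{-1}\int_0^\kappa\varphi$ and $\kappa_0=\epsilon/\ln m$.

**Theorem 3** (Lower Bound). *For every integer $d\ge6$ there is $m_0(d)$ with the following property. Let $m\ge m_0(d)$ and $\epsilon\le d^{-3}$, and let $\varphi$ be a curve. For each statement below there are a finite action set with a safe action and, for infinitely many $T$, an oblivious random workload whose oracle curve is always $\varphi$, such that the statement holds.*

*(a) Any policy with $\mathbb E Z_t^i\le\epsilon t$ for all $i$ and $t$, on every workload, has expected cost at least*
$$T\Big[\Big(1-\frac5d\Big)A_\varphi(\kappa_0)-\frac1m\Big].$$

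*(b) Any policy with $\mathbb E Z_T^i\le\epsilon T$ for all $i$, on every workload, has expected cost at least*
$$T\,(1-d\epsilon)\,\varphi\Big(\frac{d}{d-2}\,\kappa_0\Big).$$

*The policy may know $\varphi$ and the distribution of the workload, and may observe each $v_t$ in full.*

*Proof.* We prove (a) first. Put $n=\lceil(d-2)\ln m\rceil$ and $L=\lceil(d+1)\ln m\rceil$, and let $T$ be a multiple of $n(d+1)^L$.

*Blocks.* Let $t_r=T\big(\frac d{d+1}\big)^{L+1-r}$ for $r=1,\dots,L+1$. Then $t_1\le T/m$ and $t_{L+1}=T$. Block $r$ consists of slots $t_r+1,\dots,t_{r+1}$. It is divided into $n$ phases, each of integer length
$$\tau_r=\frac{t_{r+1}}{n(d+1)} .$$

*Actions.* An action is a pair $(u,\sigma)$ and costs $\varphi(u)$. The shortfall $u$ is a breakpoint of $\varphi$, with $0$ and $1$ included. The placement $\sigma$ assigns an index in $\{1,\dots,d\}$ to each of the $nL$ phases.

*Tenants.* One special tenant suffers violation $u$ in every slot. Each block has its own set of $s_0=\lfloor(m-1)/L\rfloor$ further tenants, all active when the block starts. A phase of block $r$ with $s$ active tenants proceeds as follows.

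1. A uniformly random set of $s\bmod d$ active tenants is retired. The rest are split into $d$ equal groups.
2. In each slot, action $(u,\sigma)$ inflicts violation $\alpha_r(u)=\min\{1,uT/\tau_r\}$ on every tenant in the group that $\sigma$ names for this phase. All other non-special tenants suffer none.
3. At the end of the phase, a uniformly random group is retired.

Actions with $u=0$ are safe. A phase leaves at least $(1-1/d)s-d$ active tenants. Since $1-1/d\ge e^{-1/(d-1)}$, the number left after $n$ phases is at least
$$(1-1/d)^ns_0-d^2\ \ge\ e^{-1}m^{-(d-2)/(d-1)}s_0-d^2 .$$
This tends to infinity with $m$. So for $m\ge m_0(d)$ all groups are nonempty.

*The oracle curve.* Consider the placement that always names the group about to be retired. It harms each non-special tenant in at most one phase, by at most $uT$ in total. Mixing adjacent breakpoints gives $\mathrm{OPT}\le\varphi$. The special tenant and Jensen's inequality give $\mathrm{OPT}\ge\varphi$.

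*The cost of a block.* Let $u_t$ be the shortfall chosen by the policy. Within block $r$, track the average of $Z^i$ over the active tenants. Each slot raises it by $\alpha_r(u_t)/d$, whichever group is named. Retirements are uniform and independent of earlier actions, so they preserve it in expectation. At the end of the block its expectation is at most $\epsilon t_{r+1}$.

Let $U$ be the shortfall in a uniformly random slot of the block. The block has length $t_{r+1}/(d+1)$, so
$$\mathbb E\,\alpha_r(U)\le\bar\alpha:=d(d+1)\epsilon\le2/d .$$
The event $\alpha_r(U)=1$ has probability $f\le\bar\alpha$. Conditioned on its complement, $\alpha_r(U)=UT/\tau_r$ has mean at most $(\bar\alpha-f)/(1-f)\le\bar\alpha$. Since $\varphi$ is nonnegative, convex and nonincreasing,
$$\mathbb E\,\varphi(U)\ge(1-\bar\alpha)\,\varphi\Big(\frac{\bar\alpha\tau_r}{T}\Big)=(1-\bar\alpha)\,\varphi\Big(\frac{d\epsilon}{n}\cdot\frac{t_{r+1}}T\Big).\tag{7}$$

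*The total cost.* Let $\kappa_1=\frac{d+1}{d-2}\kappa_0$. For $t\in[t_r,t_{r+1}]$ we have $t_{r+1}\le\frac{d+1}dt$, so the last argument of $\varphi$ in (7) is at most $\kappa_1t/T$. The expected cost is therefore at least
$$(1-\bar\alpha)\int_{t_1}^T\varphi(\kappa_1t/T)\,dt\ \ge\ (1-\bar\alpha)\,T A_\varphi(\kappa_1)-\frac Tm .$$
Finally, $A_\varphi(\kappa_1)\ge\frac{d-2}{d+1}A_\varphi(\kappa_0)\ge(1-\frac3d)A_\varphi(\kappa_0)$. This proves (a).

For (b), use a single block covering the whole horizon, with $m-1$ tenants and $n$ phases of length $T/n$. The same argument applies with $\bar\alpha=d\epsilon$. The expected cost per slot is at least $(1-d\epsilon)\varphi(d\epsilon/n)$, and $d\epsilon/n\le\frac d{d-2}\kappa_0$. □

### B. The Benchmark is Asymptotically Optimal

**Corollary 1.** *Fix $\delta\in(0,1)$, let $m$ be large enough and $\epsilon$ small enough in terms of $\delta$, and consider always feasible policies on finite action sets with a safe action.*

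*(i) With probability at least $1-1/T$, the average cost of PLR is at most $(1+\delta)A(\epsilon/\ln m)+o(1)$ as $T\to\infty$.*

*(ii) For every curve $\varphi$, some problem with that oracle curve forces every policy to have expected average cost at least $(1-\delta)A_\varphi(\epsilon/\ln m)-1/m$, for infinitely many $T$.*

*(iii) No regret against $A\big((1-\delta)\epsilon/\ln m\big)$ is achievable on every such action set. No regret against $A\big((1+\delta)\epsilon/\ln m\big)$ is not.*

*Proof.* In Theorem 2, $\kappa\le\kappa_0$ and $\kappa/\kappa_0\to1$ as $m\to\infty$. The monotonicity of $\kappa A(\kappa)$ gives (i), and that of $A(\kappa)$ gives the first half of (iii). Part (ii) is Theorem 3(a) with $d\ge5/\delta$.

For the second half of (iii), take $\varphi(u)=(1-u/\kappa_0)^+$. Then $A_\varphi(\kappa_0)=\frac12$ and $A_\varphi((1+\delta)\kappa_0)=\frac1{2(1+\delta)}$. For large $d$ and $m$, Theorem 3(a) forces linear regret. □

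Likewise, Theorems 2(b) and 3(b) locate the optimal cost under feasibility at the horizon. It lies between the values $\mathrm{OPT}((1\pm o(1))\epsilon/\ln m)$, up to additive errors that vanish as $m\to\infty$ and $\epsilon\to0$, once $T$ is large.

### C. Comparison with Earlier Benchmarks

Suppose that $m$ tenants share one unit of capacity, which costs $1$ per slot. They need it in turn, each for $T/m$ consecutive slots. Then $\mathrm{OPT}(u)=(1-mu)^+$.

| Benchmark | Cost per slot |
|---|---|
| Feasible in every window of $K\le T/m$ slots [1], [5] | at least $1-\epsilon$ |
| Concave envelope [2] | $1-\epsilon$ |
| $\mathrm{OPT}(\Theta(\epsilon/\log T))$ [10] | tends to $1$ as $T\to\infty$ |
| $A(\kappa)$, Theorem 2 | at most $\frac1{2m\kappa}=O\big(\frac{H}{\epsilon m}\big)$ |

The first two rows hold because each tenant's busy period, taken alone, requires the unit with probability $1-\epsilon$. The comparison can also go the other way. When $v_t$ is the same in every slot, the first two benchmarks equal $\mathrm{OPT}(\epsilon)$, which is at most $A(\kappa)$.

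Theorem 2 also yields a competitive ratio. The reward $1-\mathrm{OPT}(u)$ is concave and nonnegative, so
$$1-A(\kappa)\ge\frac{\kappa}{2\epsilon}\big(1-\mathrm{OPT}(\epsilon)\big).$$
Thus, with fixed known rewards and a safe action, adversarial bandits with knapsacks admit the ratio $2H+O(H^{3/4})$, up to the regret term of Theorem 2. This has neither the factor $\log T$ of [7], [8] nor the factor $1/\epsilon$ of [9].

## VI. Conclusion

With a fixed cost and a safe action, a learnable reservation problem admits a no-regret guarantee against a full-horizon benchmark, while every tenant's budget is respected at all times. For many tenants and small $\epsilon$, the optimal benchmark is asymptotically the $T$-slot oracle averaged over budgets up to $\epsilon/\ln m$.

Three limits remain. The constant in the lower-order term of $\kappa$ is large, so the leading constant is sharp only asymptotically. We have not determined the best dependence of the regret on $\epsilon$. Finally, our lower bound uses placement choices, and we leave open whether $\ln m$ is needed when the operator chooses only the size of one shared resource.
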